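# The best mode-dispersion kernel: exact minimax risk and edge effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** An associated kernel built by the mode-dispersion principle is unimodal, with its mode at the target point. We determine the smallest maximal mean integrated squared error that such kernels, chosen independently of the data, can reach. We obtain its exact asymptotic constant on every interval and for every Sobolev ball of smoothness $0<\beta\le2$. The optimal type of kernel is a truncated cosine when $\pi/(8-2\pi)\le\beta<2$. To first order, general associated kernels match the best of all estimators if and only if $\beta\le1$, and mode-dispersion kernels match the best associated kernel if and only if $\beta=2$. For $\beta=2$ on a bounded interval, the minimax risk of associated kernels contains an edge term of exact order $(\log n)/n$. We find the sharp coefficient of the endpoint values of the density in this term. It is strictly larger under the mode constraint.

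**Key words:** associated kernel; boundary effect; Pinsker constant; unimodal kernel.

**AMS 2010 Mathematics Subject Classification:** Primary 62G07; Secondary 62C20.

## 1. Introduction

Consider an iid sample $X_1,\dots,X_n$ from an unknown probability density function (p.d.f.) $f$ on a known interval $\mathbb T\subseteq\mathbb R$, bounded or not. We study the estimators
$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_x(X_i),\qquad x\in\mathbb T,\tag{1}$$
where each $K_x$ is a p.d.f. on $\mathbb T$. The standard examples are the beta and gamma kernels of Chen (1999, 2000).

Libengué Dobélé-Kpoka and Kokonendji (2017) gave a general way of producing such kernels. One takes a unimodal parametric p.d.f., sets its mode equal to $x$ and sets its dispersion equal to a bandwidth $h$. Their Proposition 2 states that the result is an associated kernel. For $f\in\mathscr C^2$, their Propositions 4, 5 and 7 expand the bias and variance, give an order for the bandwidth, and remove the first-order interior bias by moving the mode away from $x$. Their Section 3.3 formulates the choice of the best kernel as a minimization problem, with an answer only for $\mathbb T=\mathbb R$. See Kokonendji and Somé (2018) for the multivariate construction.

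The minimax results known to us for associated kernels concern particular families and hold up to unspecified constants. Under quadratic loss, beta kernels attain the minimax rate for Hölder smoothness $\beta\le2$ and not beyond (Bertin and Klutchnikoff, 2011). The same holds for Dirichlet kernels (Bertin *et al.*, 2023) and gamma kernels (Ouimet, 2026).

Exact constants are known in two other settings. For unrestricted estimators they go back to Pinsker (1980) and Efroimovich and Pinsker (1982); see also Golubev (1992), Schipper (1996), Dalelane (2005) and Efromovich (2008). For nonnegative convolution kernels and two derivatives, the optimum is due to Hodges and Lehmann (1956) and Epanechnikov (1969). Sacks and Ylvisaker (1981) treat the related pointwise problem.

Here we optimize the mean integrated squared error (MISE) over all mode-dispersion kernels at once. Their shape and width may vary freely with $x$ and $n$, but not with the data. On a Sobolev ball of smoothness $0<\beta\le2$ and radius $L$, the best maximal MISE is asymptotic to
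$$r_n(V)=\min_{h>0}\Big\{L^2h^{2\beta}+\frac V{nh}\Big\}=(2\beta+1)L^{2/(2\beta+1)}\Big(\frac V{2\beta n}\Big)^{2\beta/(2\beta+1)},\tag{2}$$
where $V=V_{\rm md}(\beta)$ is the value of a convex problem that does not involve $\mathbb T$. We solve this problem explicitly for $\pi/(8-2\pi)\le\beta\le2$. For every $\beta\le2$, we decide whether the mode constraint and nonnegativity entail a loss. For $\beta=2$ on a bounded interval, we also find the second-order term caused by the edges. The constant for unrestricted estimators and the role of the Epanechnikov kernel at $\beta=2$ are classical, and are included for comparison.

Section 2 constructs the kernels and finds the optimal types (Theorem 1). Section 3 gives the exact risk (Theorem 2) and the edge effect (Theorem 3). Section 4 measures the loss incurred by the extended beta kernel, and Section 5 lists what remains open.

## 2. Continuous associated kernels

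Throughout, $0<\beta\le2$, $\mathbb T$ is a closed nondegenerate interval, and $\|\cdot\|$ is the $L^2$ norm. We write $\varphi_g(t)=\int e^{itu}g(u)\,du$ and $k_h(u)=k(u/h)/h$.

### 2.1. Definitions and construction

**Definition 1.** A *kernel* on $\mathbb T$ is a jointly measurable family $(K_x)_{x\in\mathbb T}$ of p.d.f.s on $\mathbb T$, extended by zero. The set of all kernels is $\mathcal K_+$. The subset $\mathcal K_{\rm md}$ consists of those for which each $K_x$ is nondecreasing on $(-\infty,x)$ and nonincreasing on $(x,\infty)$.

Kernels $K_{x,h}$ indexed by $h$ are *associated* if $x$ lies in the support of $K_{x,h}$, and if the mean $x+A(x,h)$ and variance $B(x,h)$ satisfy $A,B\to0$ as $h\to0$. Every kernel on $\mathbb T$ given by the mode-dispersion principle lies in $\mathcal K_{\rm md}$, and the bias-reduced versions lie in $\mathcal K_+$.

**Definition 2.** Let $\mathcal P_{\rm all}$ be the set of real even $k\in L^1\cap L^2(\mathbb R)$ such that
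$$|1-\varphi_k(t)|\le|t|^\beta\quad\text{for all }t.$$
Let $\mathcal P_+$ consist of its nonnegative members, and $\mathcal P_{\rm md}$ of those members of $\mathcal P_+$ that are nonincreasing on $(0,\infty)$. For $\star\in\{{\rm all},+,{\rm md}\}$, put $V_\star=\inf_{k\in\mathcal P_\star}\|k\|^2$.

These sets are convex and contain the triangular density on $[-1,1]$. Let $p$ be Pinsker's kernel, defined by $\varphi_p(t)=(1-|t|^\beta)_+$. By Plancherel's identity, every $k\in\mathcal P_{\rm all}$ satisfies $\|k\|\ge\|p\|$, with equality only if $k=p$.

**Proposition 1.**

(i) *Let $k^n$ be even nonnegative functions of mass at most one, converging weakly in $L^2$ to $k$. If $\limsup_n\{1-\varphi_{k^n}(t)\}\le t^\beta$ for each $t>0$, then $k\in\mathcal P_+$. If the $k^n$ are also nonincreasing on $(0,\infty)$, then $k\in\mathcal P_{\rm md}$. In particular, $V_+$ and $V_{\rm md}$ have unique minimizers.*

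(ii) *Each $V_\star$ is approached by compactly supported members of $\mathcal P_\star$. These can be taken bounded for $\star={\rm all}$, and positive near $0$ in the other two cases. Moreover,*
$$V_{\rm all}=\|p\|^2=\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)}.$$

**Proof.** (i) Evenness, nonnegativity, monotonicity and the bound on the mass pass to weak limits. Since $\varphi_{k^n}\to\varphi_k$ weakly and $0\le1-\varphi_{k^n}\le2$, Fatou's lemma gives $\int_E(1-\varphi_k)\le\int_E|t|^\beta dt$ for every bounded interval $E$. By continuity, $0\le1-\varphi_k(t)\le|t|^\beta$ everywhere. Thus $\mathcal P_+$ and $\mathcal P_{\rm md}$ are closed convex subsets of $L^2$, and each has a unique element of least norm.

(ii) For $\star=+$ or ${\rm md}$, start from the minimizer $k$. For $\star={\rm all}$, start from a Schwartz function $k$ close to $p$ in $L^2$, with $\varphi_k$ even and $\varphi_p\le\varphi_k\le1$. The quantity $\big|\int_{-R}^R(1-\cos tu)k(u)\,du\big|$ is at most $|t|^\beta$ in the first case. In the second it is at most
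$$|t|^\beta\Big(1+2\int_{|u|>R}|u|^\beta|k(u)|\,du\Big).$$
So we may restrict $k$ to $[-R,R]$, normalize its mass, and dilate it by a factor tending to $1$ as $R\to\infty$, to obtain a member of $\mathcal P_\star$. Mixing in a small multiple of the triangular density gives positivity near $0$ when $k\ge0$. ■

**Construction.** Take $k\in\mathcal P_\star$ supported in $[-s,s]$, with $s\ge1$. Let $d(x)$ be the distance from $x$ to the endpoints of $\mathbb T$, with $d=\infty$ if $\mathbb T=\mathbb R$. For small $h$, put $b=h^{9/8}$. Put $\delta=b$ if $\beta\le1$, and $\delta=h^3$ if $\beta>1$. Define
$$K_{x,h}=\begin{cases}k_h(\cdot-x),&d(x)\ge sh,\\ \text{the uniform p.d.f. on }\{u:|u-x|\le\min(d(x),b)\},&\delta\le d(x)<sh,\\ \text{the uniform p.d.f. on the part of $\mathbb T$ within $2\delta$ of the nearest endpoint},&d(x)<\delta.\end{cases}\tag{3}$$
Shrinking the window near an endpoint is a known device; see Dai and Sperlich (2010).

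If $k\ge0$ is positive near $0$, then (3) is an associated kernel. If $k\in\mathcal P_{\rm md}$, it is a unimodal family parametrized by its mode $x$ and its dispersion $h$. It also has $A(x,h)=0$ whenever $d(x)\ge\delta$, so the first-order bias is removed there without moving the mode.

### 2.2. Optimal types of kernel

For $0<a\le\pi/2$, define the *truncated cosine kernel*
$$k^{(a)}(u)=\frac{\cos u-\cos a}{Z(a)}\,\mathbb 1_{[-a,a]}(u),\qquad Z(a)=2(\sin a-a\cos a).$$
We also need
$$Q(a)=a+2a\cos^2a-3\sin a\cos a,\qquad Y(a)=Z(a)-a+\sin a\cos a.$$
These are the integrals over $[-a,a]$ of $(\cos u-\cos a)^2$ and of $(1-\cos u)(\cos u-\cos a)$. Put $\beta_*=\pi/(8-2\pi)=1.8298\ldots$

**Theorem 1.** *Let $0<\beta\le2$.*

(i) *$V_+=V_{\rm all}$ if and only if $\beta\le1$.*

(ii) *$V_{\rm md}>V_+$ if $\beta<2$. If $\beta=2$, then $V_{\rm md}=V_+=3/(5\sqrt{10})$, and the minimizer is an Epanechnikov kernel.*

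(iii) *If $\beta_*\le\beta<2$, the equation $Q(a)=2\beta Y(a)$ has a solution $a\in(0,\pi/2]$. The minimizer for $V_{\rm md}$ is then $u\mapsto\sigma k^{(a)}(\sigma u)$ with $\sigma=\{Y(a)/Z(a)\}^{1/\beta}$, and*
$$V_{\rm md}=\Big\{\frac{Y(a)}{Z(a)}\Big\}^{1/\beta}\frac{Q(a)}{Z(a)^2}.$$

**Proof.** (i) By Proposition 1, equality holds exactly when $p$ is a p.d.f. For $\beta\le1$, it is one by Pólya's criterion. For $\beta>1$,
$$p(2\pi)=\frac\beta{2\pi^2}\int_0^{1/2}\{t^{\beta-1}-(t+\tfrac12)^{\beta-1}\}\sin(2\pi t)\,dt<0.$$

(ii) Let $\beta=2$. The constraint in $\mathcal P_+$ is equivalent to $\int u^2k(u)\,du\le2$. Under this condition, the least norm is that of the Epanechnikov kernel on $[-\sqrt{10},\sqrt{10}]$ (Hodges and Lehmann, 1956), which is unimodal.

For $\beta<2$, we must show that the minimizer $k$ for $V_+$ is not in $\mathcal P_{\rm md}$. If $\beta\le1$, then $k=p$. Two integrations by parts and the Riemann–Lebesgue lemma give
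$$p'(u)=-\frac1\pi\int_0^1(t-t^{\beta+1})\sin(tu)\,dt=\frac{\beta\sin u+o(1)}{\pi u^2},\qquad u\to\infty,$$
so $p$ is not monotone on $(0,\infty)$.

Now let $1<\beta<2$ and suppose that $k\in\mathcal P_{\rm md}$. Then either $k$ is bounded below on every compact set, or it has compact support.

In the first case, part (i) and Proposition 1 give a bounded, compactly supported $\tilde k\in\mathcal P_{\rm all}$ with $\|\tilde k\|<\|k\|$. For small $\varepsilon$, the function $(1-\varepsilon)k+\varepsilon\tilde k$ lies in $\mathcal P_+$ and has smaller norm than $k$. This is a contradiction.

In the second case, $1-\varphi_k(t)-t^\beta$ is analytic on $(0,\infty)$ and negative near $0$ and $\infty$. Its set $S$ of positive zeros is therefore finite. Dirichlet's simultaneous approximation theorem gives a point $y$ beyond the support of $k$ such that $1-\cos(ty)<t^\beta$ for all $t\in S$. Let $\tilde k$ be the uniform p.d.f. on $\{y\le|u|\le y+\eta\}$, with $\eta$ small.

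The open set $\{t>0:1-\varphi_{\tilde k}(t)<t^\beta\}$ contains $S$, all small $t$ and all large $t$. Its complement in $(0,\infty)$ is compact, and there $k$ satisfies the constraint with a positive margin. Hence $(1-\varepsilon)k+\varepsilon\tilde k\in\mathcal P_+$ for small $\varepsilon$. Its squared norm is $(1-\varepsilon)^2\|k\|^2+\varepsilon^2\|\tilde k\|^2<\|k\|^2$, again a contradiction.

(iii) The continuous ratio $Q/(2Y)$ tends to $2$ as $a\to0$ and equals $\beta_*$ at $a=\pi/2$. So a solution $a$ exists. Put $\psi=1-\varphi_{k^{(a)}}$. Then $\psi(1)=Y/Z$, and integration by parts gives $\psi'(1)=Q/(2Z)=\beta\psi(1)$.

*First step: $\psi(t)\le\psi(1)t^\beta$ for all $t>0$.* We have
$$\frac{t\psi'(t)-\beta\psi(t)}{t^2}=\int u^2H(tu)k^{(a)}(u)\,du,\tag{4}$$
where
$$H(y)=\frac{\sin y}y-\beta\,\frac{1-\cos y}{y^2}=\int_0^1(1-\beta+\beta v)\cos(vy)\,dv.$$
For $0<y\le\pi$,
$$-H'(y)\ge\int_0^1(2v-1)\,v\sin(vy)\,dv>0.$$
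The last inequality follows by pairing $v>1/2$ with $1-v$, since $\sin(vy)\ge\sin((1-v)y)$. For $\pi\le y\le5\pi/4$, we have $\sin y\le0$ and $(1-\cos y)/y^2>1/\pi^2$. Thus
$$H(y)<-\beta/\pi^2<(2\pi-4\beta)/\pi^2=H(\pi/2).$$
Consequently, for $0<u\le a$, the difference $H(tu)-H(u)$ is positive if $t<1$ and negative if $1<t\le5\pi/(4a)$. Since (4) vanishes at $t=1$, the function $t^{-\beta}\psi(t)$ increases on $(0,1]$ and decreases on $[1,5\pi/(4a)]$.

Suppose that its maximum exceeds $\psi(1)$. The maximum is then attained at some $t_0>5\pi/(4a)$, where $t_0\psi'(t_0)=\beta\psi(t_0)$. Since $\int|u\,k^{(a)\prime}(u)|\,du=1$, integration by parts gives
$$t\psi'(t)=\varphi_{k^{(a)}}(t)+\int u\,k^{(a)\prime}(u)\cos(tu)\,du\le2-\psi(t).$$
Hence $\psi(t_0)\le2/(1+\beta)<0.72$. On the other hand, $1-a\cot a\ge a^2/3$ yields
$$\varphi_{k^{(a)}}(\pi/a)=\frac{a^2}{(\pi^2-a^2)(1-a\cot a)}\le\frac4{\pi^2}.$$
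Therefore $\psi(t_0)>(5/4)^\beta\psi(\pi/a)\ge\frac54(1-4/\pi^2)>0.74$. This contradiction proves the first step. It follows that $\sigma k^{(a)}(\sigma\,\cdot)\in\mathcal P_{\rm md}$.

*Second step: optimality.* Let $k\in\mathcal P_{\rm md}$. Then $1-\varphi_{k_\sigma}(1)\le\sigma^\beta=\psi(1)$, so
$$\int(\cos u-\cos a)\,k_\sigma(u)\,du\ge\int(\cos u-\cos a)\,k^{(a)}(u)\,du=Z\|k^{(a)}\|^2.$$
For $y\ge a$, we have $\int_a^y(\cos u-\cos a)\,du\le0$. Indeed, the tangent to the sine at $a\le\pi/2$ stays above the sine to the right of $a$. As $k_\sigma$ is a mixture of indicators of intervals $[-y,y]$, the region $|u|>a$ contributes a nonpositive amount to the left-hand side. Thus $\int k_\sigma k^{(a)}\ge\|k^{(a)}\|^2$. By the Cauchy–Schwarz inequality, $\|k\|^2=\sigma\|k_\sigma\|^2\ge\sigma Q/Z^2$. ■

## 3. Associated kernel density estimators

### 3.1. Properties

For $g\in L^2(\mathbb R)$, put $|g|_\beta^2=(2\pi)^{-1}\int|t|^{2\beta}|\varphi_g(t)|^2dt$. Hölder's inequality gives
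$$|g|_\beta\le\|g\|^{1-\beta/2}\|g''\|^{\beta/2}.\tag{5}$$

**Definition 3.** For $L>0$, the Sobolev ball $\mathcal F$ is the set of p.d.f.s $f$ on $\mathbb T$ with the following property. For every $L'>L$, one can write $f=c+g$ on $\mathbb T$, with $c$ constant, $g\in L^2(\mathbb R)$ and $|g|_\beta\le L'$.

For $\beta=1$ or $2$, this is the usual condition $\int_{\mathbb T}(f^{(\beta)})^2\le L^2$. To see it, extend $f$ by its Taylor polynomials of degree $\beta-1$ at the endpoints and apply a slowly varying cutoff. No boundary or periodicity condition is imposed.

Write $MISE(K,f)=\mathbb E\int_{\mathbb T}(\widehat f_n-f)^2$ for the risk of (1). The letter $C$ denotes constants that do not depend on $n$, $h$, $x$ or $f\in\mathcal F$.

**Proposition 2.** *For the family (3), there is a function $\epsilon(h)\to0$ as $h\to0$ such that, for all $n$,*
$$\sup_{f\in\mathcal F}MISE(K_{\cdot,h},f)\le\{1+\epsilon(h)\}\Big\{L^2h^{2\beta}+\frac{\|k\|^2}{nh}\Big\}.$$

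**Proof.** Write $f=c+g$ with $|g|_\beta\le L'\le2L$. Where $d(x)\ge sh$, the bias is $k_h*g-g$, whose norm is at most $h^\beta L'$. By Fubini's theorem, the integrated variance over this region is at most $\|k\|^2/(nh)$. Let $L'\downarrow L$. It remains to show that the region near an endpoint, say the left endpoint $0$, is negligible.

Let $f_2$ be the part of $g$ with frequencies $|t|>1$, and put $f_1=c+g-f_2$. With $\gamma=\min(\beta,1)$, Plancherel's identity and the Cauchy–Schwarz inequality give
$$\|f_2\|\le C,\qquad\|f_2(\cdot+v)-f_2\|\le C|v|^\gamma,\qquad\|f_1''\|_\infty\le C.$$
On each subinterval of $\mathbb T$ of a fixed length, $\int|f_1|\le C$. Together with the bound on $f_1''$, this shows that $f_1$ and $f_1'$ are bounded by $C$ on $\mathbb T$. Thus $\mathcal F$ is bounded in $L^2(\mathbb T)$. If $\beta>1$, then $\|f_2\|_\infty\le C$, so $\mathcal F$ is also bounded in $L^\infty(\mathbb T)$.

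*Bias.* Let $M_rg(x)$ be the average of $g$ over $[x-r,x+r]$, and let $S(y)=\sin y/y$. The operator $\partial_rM_r$ has Fourier multiplier $tS'(rt)$, and
$$|S'(y)|\le C\min(|y|,|y|^{-1})\le C|y|^{\beta-1}.$$
Hence
$$\Big\|\sup_{r\le b}|M_rg-g|\Big\|\le\int_0^b\|\partial_rM_rg\|\,dr\le Cb^\beta|g|_\beta,$$
first for smooth $g$ and then by approximation. So the integrated squared bias on $[\delta,sh)$ is $O(b^{2\beta})$. On $[0,\delta)$ it is at most
$$\frac1{2\delta}\int_0^{2\delta}\!\!\int_0^{2\delta}|f(u)-f(x)|^2\,du\,dx\le C\delta^{2\gamma}.$$
Both bounds are $o(h^{2\beta})$.

*Variance.* If $\beta\le1$, the kernels with $x<sh$ are bounded by $1/(2b)$ and supported in $[0,Ch]$. Their integrated variance is at most
$$\frac{Ch}{nb^2}\int_0^{Ch}f\le\frac{Ch^{3/2}}{nb^2}=\frac C{nh^{3/4}}.$$
If $\beta>1$, it is at most
$$\frac Cn\int_0^{sh}\|K_{x,h}\|^2dx\le\frac Cn\Big\{1+\log\frac b\delta+\frac hb\Big\}.$$
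Both bounds are $o(1/h)/n$. ■

### 3.2. Choices of associated kernel and bandwidth

For $\star\in\{+,{\rm md}\}$, put
$$R_n^\star=\inf_{K\in\mathcal K_\star}\ \sup_{f\in\mathcal F}MISE(K,f).$$
Let $R_n^{\rm all}$ be the minimax MISE on $\mathcal F$ over all estimators.

**Theorem 2.** *For every interval $\mathbb T$, every $0<\beta\le2$, every $L>0$ and each $\star\in\{{\rm md},+,{\rm all}\}$,*
$$R_n^\star\sim r_n(V_\star)\qquad\text{as }n\to\infty.$$
*Consequently, $R_n^+\sim R_n^{\rm all}$ if and only if $\beta\le1$, and $R_n^{\rm md}\sim R_n^+$ if and only if $\beta=2$.*

*With $h_n=\{V_\star/(2\beta L^2n)\}^{1/(2\beta+1)}$, the construction (3) attains this risk within any prescribed factor $1+\varepsilon$. For $\star={\rm md}$ and $\beta\ge\beta_*$, it attains the exact constant with the kernels of Theorem 1.*

**Proof.** The upper bounds follow from Propositions 1 and 2. Once the lower bounds are proved, the two equivalences follow from Theorem 1.

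Fix a small $\varepsilon>0$. There is a bounded p.d.f. $f_0=c_0+g_0$ on $\mathbb T$, with $|g_0|_\beta\le\varepsilon L$, that equals a constant $m$ on a compact interval $J$ with $m|J|\ge1-\varepsilon$. If $\mathbb T$ is bounded, take the uniform p.d.f. Otherwise take a smooth compactly supported p.d.f. with such a plateau, dilate it by a large factor and translate it into $\mathbb T$.

*First step: reduction to one kernel, for $\star=+$ or ${\rm md}$.* We average over translations, as in the Hunt–Stein argument, with a cutoff that preserves the mode. Choose a smooth $\chi$ supported in $J$ that rises from $0$ to $1$, equals $1$ on an interval $I$ with $|I|\ge(1-\varepsilon)|J|$, and then falls to $0$. Put
$$\eta(u)=\frac\rho\omega\,\frac d{du}\{\chi(u)\sin(\omega u+\theta)\},\qquad\rho=(1-2\varepsilon)L\,\omega^{-\beta}\sqrt{2/|J|}.$$
Then $\int\eta=0$. As $\omega\to\infty$, uniformly in $\theta$, we have $\|\eta\|_\infty\to0$ and, by (5), $|\eta|_\beta\le(1-2\varepsilon+o(1))L$. So $f=f_0+\eta\in\mathcal F$ for all $\theta$ once $\omega\ge\omega_0$.

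Take $K\in\mathcal K_\star$, and for $x\in I$ put $\nu_x(v)=K_x(x+v)\chi(x+v)$. The bias at $x$ is the sum of a term free of $\theta$ and a term of mean zero in $\theta$. The latter equals
$$\rho\,\mathrm{Re}\big[e^{i(\omega x+\theta)}\{\varphi_{\nu_x}(\omega)-1\}\big]+O(\rho/\omega).$$
Let $\theta$ be uniform on $[0,2\pi]$. The average squared bias at $x$ is then at least $\frac12\rho^2|1-\varphi_{\nu_x}(\omega)|^2-C\rho^2/\omega$. The average of $f$ is $f_0\ge m\chi^2$, so the average variance is at least $(m\|\nu_x\|^2-C)/n$.

Define
$$\bar\nu(v)=\frac1{2|I|}\int_I\{\nu_x(v)+\nu_x(-v)\}\,dx.$$
This function is even and nonnegative, with mass at most one. If $K\in\mathcal K_{\rm md}$, it is nonincreasing on $(0,\infty)$, because both factors of $\nu_x$ have a mode at $0$. Integrating over $I$ and applying Jensen's inequality, we obtain for all $\omega\ge\omega_0$
$$\sup_{\mathcal F}MISE(K,f)\ge(1-2\varepsilon)^3\Big[\frac{L^2\{1-\varphi_{\bar\nu}(\omega)\}^2}{\omega^{2\beta}}+\frac{\|\bar\nu\|^2}n\Big]-\frac C{\omega^{2\beta+1}}-\frac Cn.\tag{6}$$
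Neither $C$ nor $\omega_0$ depends on $K$.

*Second step: passage to the limit.* Put $a_n=n^{-1/(2\beta+1)}$. Take kernels $K^n\in\mathcal K_\star$ whose maximal risks, divided by $(1-2\varepsilon)^3a_n^{2\beta}$, converge along a subsequence to some $\Lambda<\infty$. Let $k^n(v)=a_n\bar\nu^n(a_nv)$. Taking $\omega=t/a_n$ in (6) gives, for each $t>0$,
$$\limsup_n\big[L^2t^{-2\beta}\{1-\varphi_{k^n}(t)\}^2+\|k^n\|^2\big]\le\Lambda.$$
Along a further subsequence, $k^n$ converges weakly and $\|k^n\|^2\to W\le\Lambda$. Define $z_0\ge0$ by $L^2z_0^{2\beta}=\Lambda-W$.

For every $z>z_0$, Proposition 1(i) applies to the functions $zk^n(z\,\cdot)$ and gives $zW\ge V_\star$. Hence $z_0>0$, and
$$\Lambda\ge L^2z_0^{2\beta}+V_\star/z_0\ge r_1(V_\star).$$
Letting $\varepsilon\to0$ proves the lower bound for $\star=+$ and $\star={\rm md}$.

*Third step: arbitrary estimators.* This is Pinsker's bound. We check it for the present class by the method of Belitser and Levit (1995). We use the van Trees inequality (Gill and Levit, 1995): in a smooth scalar model with Fisher information at most $\mathcal I$, and under a smooth compactly supported prior with information $\mathcal I_0$, the Bayes quadratic risk is at least $1/(\mathcal I+\mathcal I_0)$.

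Fix $N$. Choose successively orthonormal functions $e_1,\dots,e_N$ on $[0,1]$ such that
$$e_j\in\mathrm{span}\{\sin(\pi lu):1\le l\le j+3\},\qquad e_j'(0)=e_j'(1)=\int_0^1e_j=0.$$
This is possible because $e_j$ is subject to $j+2$ linear conditions. Extended by zero, $e_j$ satisfies $|e_j|_\beta\le\{\pi(j+3)\}^\beta$ by (5).

Split $J$ into $M$ equal cells, and let $e_{ij}$ be the $L^2$-normalized copy of $e_j$ on cell $i$. Put
$$\Omega=\pi(N+4)M/|J|,\qquad\tau_j=\frac{j+3}{N+4},$$
so that $|e_{ij}|_\beta\le(\Omega\tau_j)^\beta$. Choose $M$ such that $\Omega h_n\to(1-3\varepsilon)^2$, where $h_n$ corresponds to $V_{\rm all}$. Let
$$\eta=\sum_{i,j}\theta_{ij}e_{ij},\qquad\theta_{ij}=\{m(\tau_j^{-\beta}-1)/n\}^{1/2}\xi_{ij}.$$
The $\xi_{ij}$ are iid with a smooth, even, compactly supported p.d.f., of variance at most $1$ and information at most $1+\varepsilon$.

We have $\|\eta\|_\infty\le C(\Omega/n)^{1/2}\to0$. Also,
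$$\mathbb E|\eta|_\beta^2\le\frac{\Omega^{2\beta+1}}{\pi n(N+4)}\sum_j(\tau_j^\beta-\tau_j^{2\beta})\le(1-2\varepsilon)^2L^2$$
when $N$, and then $n$, are large. By (5) and the disjointness of the cells, the quadratic form $\theta\mapsto|\eta|^2_\beta$ has operator norm at most $C\Omega^{2\beta}$. Its variance is therefore at most $CM\Omega^{4\beta}/n^2\to0$. Thus $f=f_0+\eta$ is a p.d.f., and it lies in $\mathcal F$ with probability tending to one.

Given an estimator $\tilde f$, let $\tilde\theta_{ij}$ be $\int(\tilde f-f_0)e_{ij}$, clipped to the range of $\theta_{ij}$. Then
$$\sum_{i,j}(\tilde\theta_{ij}-\theta_{ij})^2\le\min(\|\tilde f-f\|^2,\ C\Omega/n).$$
For large $n$, the sample information for $\theta_{ij}$ is at most $(1+\varepsilon)n/m$. The van Trees inequality, applied conditionally on the other coefficients, gives
$$\mathbb E(\tilde\theta_{ij}-\theta_{ij})^2\ge\frac{m(1-\tau_j^\beta)}{(1+\varepsilon)n}.$$
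The event $f\notin\mathcal F$ contributes $o(\Omega/n)$ to the sum. Hence
$$R_n^{\rm all}\ge\frac{1-\varepsilon}{1+\varepsilon}\,\frac{\Omega}{\pi n(N+4)}\sum_j(1-\tau_j^\beta)-o(\Omega/n).$$
Let $n\to\infty$, then $N\to\infty$, then $\varepsilon\to0$. The bound becomes $\beta/\{\pi(\beta+1)nh_n\}$, which equals $r_n(V_{\rm all})$. ■

**Remark 1.** Requiring a unique mode would not change $R_n^{\rm md}$. One can mix $K_x$ with a small multiple of a triangular p.d.f. of fixed width and apex $x$, restricted to $\mathbb T$ and normalized. This second kernel has finite maximal risk, and $MISE^{1/2}$ is convex in the kernel.

### 3.3. The edge effect

Let $\beta=2$, and write
$$r_n=r_n(V_{\rm md})=\tfrac34(L^2/15)^{1/5}n^{-4/5}.$$
On $\mathbb T=\mathbb R$, the Epanechnikov kernel has maximal risk at most $r_n$ for every $n$. We now show that on a bounded interval every kernel pays an additional price.

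Let $w_+=2$, and let $w_{\rm md}=1.9422\ldots$ be the positive root of $2w^3=6w+3$. Put $\kappa_\star=2w_\star/(1+w_\star)^2$, so that
$$\kappa_+=\tfrac49=0.4444\ldots<\kappa_{\rm md}=0.4487\ldots$$

**Theorem 3.** *Let $\beta=2$, $\mathbb T=[t_1,t_2]$ and $\star\in\{+,{\rm md}\}$. The following hold for all large $n$, with $C$ depending only on $L$ and $t_2-t_1$.*

(i) *An explicit associated kernel $K\in\mathcal K_\star$ satisfies, for every $f\in\mathcal F$,*
$$MISE(K,f)\le r_n+\frac{2\kappa_\star}{15}\{f(t_1)+f(t_2)\}\frac{\log n}n+\frac Cn.$$

(ii) *For every $K\in\mathcal K_\star$ and every $\gamma\ge0$,*
$$\sup_{f\in\mathcal F}\Big[MISE(K,f)-\gamma\{f(t_1)+f(t_2)\}\frac{\log n}n\Big]\ge r_n+\frac2{t_2-t_1}\Big(\frac{2\kappa_\star}{15}-\gamma\Big)\frac{\log n}n-\frac Cn.$$

*Thus the coefficient $2\kappa_\star/15$ in* (i) *cannot be lowered, and $R_n^\star-r_n$ is of exact order $(\log n)/n$.*

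**Proof.** By rescaling, we may take $\mathbb T=[0,1]$. Put $h=\{15/(nL^2)\}^{1/5}$ and $\delta=h^{5/3}$. Then
$$r_n=\frac{L^2h^4}{100}+\frac3{5nh}=\frac3{4nh},\qquad\delta^3=O(1/n),\qquad\log\frac h\delta=\frac2{15}\log n+O(1).$$
Let $E_h$ be the Epanechnikov p.d.f. on $[-h,h]$.

*The optimal edge kernel.* Write $w=w_\star$ and $\kappa=\kappa_\star$, and put
$$\mu=2/(1+w)^2,\qquad\lambda(u)=\mu(1+w-u).$$
For $\star=+$, let $q=\max(\lambda,0)$ on $[0,\infty)$. For $\star={\rm md}$, take the same function, but replace it on $[0,1]$ by its average $\lambda(1/2)$ there. In both cases $q$ is a p.d.f. supported in $[0,3]$.

Its mean is $1$. For $\star={\rm md}$, this is the equation $w^3/6=(w+\frac12)/2$ defining $w$. Consequently,
$$\|q\|^2=\int q\lambda=\lambda(1)=\kappa.$$

Let $P$ be a p.d.f. on $[0,\infty)$ with mean $1+A$. If $\star={\rm md}$, assume that it is nondecreasing on $(0,1)$. Then $\int Pq\ge\int P\lambda=\kappa-\mu A$. For $\star={\rm md}$, this uses Chebyshev's integral inequality on $[0,1]$, where $P$ increases and $\lambda$ decreases. Hence
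$$\|P\|^2\ge2\int Pq-\|q\|^2\ge\kappa-2\mu A.$$
After rescaling, every $K\in\mathcal K_\star$ satisfies, with $x+A_x$ the mean of $K_x$,
$$\|K_x\|^2\ge\kappa/x-2\mu A_x/x^2,\qquad x>0.\tag{7}$$

(i) For $x\le1/2$, define
$$K_x(u)=\begin{cases}E_{\min(x,h)}(u-x),&x\ge h/16,\\ x^{-1}q(u/x),&\delta\le x<h/16,\\ (2\delta)^{-1}\mathbb 1_{[0,2\delta]}(u),&x<\delta,\end{cases}$$
and use the mirror image for $x>1/2$. This is an associated kernel in $\mathcal K_\star$. Both $f$ and $f'$ are uniformly bounded on $\mathcal F$, so the region $d(x)<\delta$ contributes $O(\delta^3+1/n)=O(1/n)$ to the risk.

For $d(x)\ge\delta$, let $x+U$ have p.d.f. $K_x$, so that $\mathbb EU=0$. By Taylor's formula, the bias is $\int G_U(v)f''(x+v)\,dv$, where
$$G_U(v)=\mathbb E(U-v)_+\ \ (v\ge0),\qquad G_U(v)=\mathbb E(v-U)_+\ \ (v<0).$$
Let $G$ be this function for the law $E_h$. We claim that $G_U\le G$.

This is clear for the narrower Epanechnikov kernels. For $\delta\le x<h/16$, we have $|U|\le2x$, so $G_U\le2x\,\mathbb 1_{[-2x,2x]}$. On that interval,
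$$G(v)\ge\tfrac3{16}h-\tfrac12|v|\ge2x,$$
which proves the claim. By Young's inequality, the integrated squared bias over $d(x)\ge\delta$ is at most $L^2(\int G)^2=L^2h^4/100$.

The integrated variance is at most $3/(5nh)$ over $d(x)\ge h$, and is $O(1/n)$ over $h/16\le d(x)<h$. On $[\delta,h/16)$, it is at most
$$\int_\delta^{h/16}\frac{\kappa\{f(0)+Cx\}}{nx}\,dx\le\frac{2\kappa f(0)\log n}{15n}+\frac Cn.$$
The same bound holds at the other endpoint, with $f(1)$ in place of $f(0)$. Adding these terms proves (i).

(ii) Let $\omega_1=\pi j$ and $\omega_2=\pi(j+1)$. The integer $j$ is fixed and large enough that $\rho_i=\sqrt2L/\omega_i^2\le1/4$. Draw $i\in\{1,2\}$, $\zeta\in\{-1,1\}$ and $\theta\in[0,2\pi]$ independently and uniformly, and set
$$f(u)=1+\zeta(u-\tfrac12)+\rho_i\Big\{\cos(\omega_iu+\theta)-\int_0^1\cos(\omega_iv+\theta)\,dv\Big\}.$$
Then $0\le f\le2$, $\int_0^1f=1$ and $\int_0^1(f'')^2=L^2$, so $f\in\mathcal F$. Moreover, $f(u)$ has average $1$ at every $u$. Put
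$$D(v)=\frac12\sum_{i=1}^2\frac{1-\cos\omega_iv}{\omega_i^2},\qquad y_x=\int D(u-x)K_x(u)\,du.$$
Averaging over $\zeta$ and $\theta$, and applying Jensen's inequality in $i$, shows that the average mean squared error at $x$ is at least $\Phi(x)-4/n$, where
$$\Phi(x)=A_x^2+L^2y_x^2+\|K_x\|^2/n.$$

The function $D$ vanishes on $[-1,1]$ only at $0$, and $2D(v)=v^2+O(v^4)$. Hence
$$e(v)=\frac3{4h^3}\{h^2-2D(v)\}_+\,\mathbb 1_{[-1,1]}(v)$$
is supported in $[-Ch,Ch]$ and differs from $E_h$ by $O(h)$. This gives $\|e\|^2=3/(5h)+O(h)$, and
$$\|K_x\|^2\ge2\int e(u-x)K_x(u)\,du-\|e\|^2\ge\frac9{10h}-\frac{3y_x}{h^3}-Ch.$$
Minimizing over $y_x$ and using $nL^2h^5=15$, we obtain, for every $x$,
$$\Phi(x)\ge\frac9{10nh}-\frac3{20nh}-\frac{Ch}n=r_n-\frac{Ch}n.\tag{8}$$
Minimizing over $A_x$ in (7) gives a second bound,
$$\Phi(x)\ge\frac\kappa{nx}-\frac{\mu^2}{n^2x^4}.\tag{9}$$

Integrate (8) over $[h,1-h]$, and integrate (9) and its mirror image over $\delta\le d(x)\le h$. The average MISE is at least
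$$r_n+\frac{2\kappa}n\log\frac h\delta-\frac Cn\ge r_n+\frac{4\kappa\log n}{15n}-\frac Cn.$$
Since $f(0)+f(1)$ has average $2$, part (ii) follows. The final assertions follow from (i), the boundedness of $\mathcal F$, and (ii) with $\gamma<2\kappa/15$ and with $\gamma=0$. ■

## 4. Illustration with the extended beta kernel

The main example of Libengué Dobélé-Kpoka and Kokonendji (2017) is the extended beta kernel on $[t_1,t_2]$. It attains the right rate, but not the right constant.

**Proposition 3.** *Let $\beta=2$, $\mathbb T=[t_1,t_2]$ and $h_n\to0$. For the extended beta kernel, and also for its bias-reduced version,*
$$\liminf_{n\to\infty}\frac{\sup_{\mathcal F}MISE(K_{\cdot,h_n},f)}{R_n^{\rm md}}\ge\Big(\frac{5\sqrt{5\pi}}{12}\Big)^{4/5}>1.49.$$

**Proof.** Rescale to $[0,1]$. For $f\in\mathscr C^2[0,1]$ and fixed $x\in(0,1)$, Chen (1999) gives, as $h\to0$,
$$\frac{Bias}{h}\to\alpha(x)f'(x)+\frac{x(1-x)}2f''(x),\qquad n\sqrt h\;Var\to\frac{f(x)}{2\sqrt{\pi x(1-x)}}.$$
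Here $\alpha(x)=1-2x$ for the first kernel, and $\alpha=0$ for the second. Let $I_1$ be the integral of the square of the first limit, and $I_2$ the integral of the second limit. By Fatou's lemma, the MISE is at least
$$(1-o(1))\{I_1h^2+I_2/(n\sqrt h)\}.$$
The minimum over $h$ of the term in braces is $r_n(100I_1/L^2)^{1/5}(5I_2/3)^{4/5}$.

Take $f(u)=1+L\varepsilon^{3/2}g((u-\frac12)/\varepsilon)$, where $g$ is smooth and compactly supported, with $\int g=0$ and $\|g''\|=1$. For small $\varepsilon$, $f\in\mathcal F$. As $\varepsilon\to0$, we have $I_1\to L^2/64$ and $I_2\to\sqrt\pi/2$. The result follows from Theorem 2. ■

By comparison, Theorems 1 and 2 show that $R_n^{\rm md}/R_n^{\rm all}$ tends to about $1.093$ at $\beta=2$, and to about $1.037$ at $\beta=\beta_*$.

## 5. Concluding remarks

For Sobolev smoothness $0<\beta\le2$, the first-order minimax risk of mode-dispersion kernels is the same on every interval. Placing the mode at the target increases this risk when $\beta<2$. When $\beta=2$, it costs nothing to first order, but it raises the edge coefficient on a bounded interval from $8/135$ to $2\kappa_{\rm md}/15$.

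We have no closed form for $V_{\rm md}$ when $\beta<\beta_*$, or for $V_+$ when $1<\beta<2$. In these ranges the constants are given by Definition 2. The bandwidths used here depend on $\beta$ and $L$. The lower bounds specific to $\mathcal K_+$ and $\mathcal K_{\rm md}$ concern estimators of the form (1), so they do not cover data-driven kernels or normalization by the random total mass. Those extensions, and multivariate supports, are not treated here.

## References

Belitser, E.N. and Levit, B.Y. (1995). On minimax filtering over ellipsoids. *Mathematical Methods of Statistics*, **4**, 259–273.

Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). Minimax properties of Dirichlet kernel density estimators. *Journal of Multivariate Analysis*, **195**, 105158.

Bertin, K. and Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. *Journal of Statistical Planning and Inference*, **141**, 2287–2297.

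Chen, S.X. (1999). Beta kernel estimators for density functions. *Computational Statistics and Data Analysis*, **31**, 131–145.

Chen, S.X. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics*, **52**, 471–480.

Dai, J. and Sperlich, S. (2010). Simple and effective boundary correction for kernel densities and regression with an application to the world income and Engel curve estimation. *Computational Statistics and Data Analysis*, **54**, 2487–2497.

Dalelane, C. (2005). Exact minimax risk for density estimators in non-integer Sobolev classes. arXiv:math/0504383.

Efroimovich, S.Y. and Pinsker, M.S. (1982). Estimation of square-integrable probability density of a random variable. *Problems of Information Transmission*, **18**, 175–189.

Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *The Annals of Statistics*, **36**, 1127–1155.

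Epanechnikov, V.A. (1969). Non-parametric estimation of a multivariate probability density. *Theory of Probability and its Applications*, **14**, 153–158.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Golubev, G.K. (1992). Nonparametric estimation of smooth probability densities in $L_2$. *Problems of Information Transmission*, **28**, 44–54.

Hodges, J.L. and Lehmann, E.L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Annals of Mathematical Statistics*, **27**, 324–335.

Kokonendji, C.C. and Somé, S.M. (2018). On multivariate associated kernels to estimate general density functions. *Journal of the Korean Statistical Society*, **47**, 112–126.

Libengué Dobélé-Kpoka, F.G.B. and Kokonendji, C.C. (2017). The mode-dispersion approach for constructing continuous associated kernels. *Afrika Statistika*, **12**, 1417–1446.

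Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, **16**, 120–133.

Sacks, J. and Ylvisaker, D. (1981). Asymptotically optimum kernels for density estimation at a point. *The Annals of Statistics*, **9**, 334–346.

Schipper, M. (1996). Optimal rates and constants in $L_2$-minimax estimation of probability density functions. *Mathematical Methods of Statistics*, **5**, 253–274.
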